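\documentclass[conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pen}{\mathrm{pen}}

\begin{document}

\title{The Worst-Case Relative Capacity Loss of Precoding with a Limited Number of Shannon Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
A memoryless channel with $M\ge2$ inputs, $Q$ states and no input cost is considered, where the i.i.d. state is revealed causally to the transmitter. Its capacity is known to be achievable with $N=MQ-Q+1$ Shannon strategies. It is shown that for all $M$, $Q$ and $1\le K\le N$, the worst-case fraction of the capacity lost by using only $K$ strategies is, within absolute constant factors, $\ln(1+M(1/K-1/N))/\ln M$. The upper bound holds for every output alphabet. In particular, $\lceil 3M/(M^{\epsilon}-1)\rceil$ strategies achieve a fraction $1-\epsilon$ of the capacity, however many states there are and however small the capacity is. The lower bound uses channels with finite but unrestricted output alphabets, and shows that $N$ cannot be reduced for any pair $(M,Q)$. For $2\le K\le M$ and $M\to\infty$, the fraction of the capacity that $K$ strategies guarantee is found to be $(1+o(1))\ln K/\ln M$, uniformly in $Q$ and $K$. The upper bounds are applied to the AWGN channel with discrete interference.
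\end{abstract}

\section{Introduction}
A transmitter that knows the state of a channel can adapt its input to that state. When the whole state sequence is available in advance, the capacity was found by Gel'fand and Pinsker \cite{GP}, and Costa \cite{Costa} showed that known Gaussian interference then costs nothing on the additive white Gaussian noise (AWGN) channel. The causal problem, which is our subject, goes back to Shannon \cite{Shannon}.

Let $W(y|x,s)$ be a memoryless channel with input alphabet $\mathcal X$ of size $M\ge2$ and state alphabet $\mathcal S$ of size $Q$. The states are i.i.d. with probabilities $r_s\ge0$, and there is no input cost. A \emph{strategy} is a map $t:\mathcal S\to\mathcal X$. Shannon's \emph{associated} channel has the $M^Q$ strategies as its inputs and the transition law
\begin{equation}
W_t(y)=\sum_{s}r_sW(y|t(s),s).
\end{equation}
Write $I(p)$ for its mutual information, in nats, under the input probability mass function (pmf) $p$. The capacity with causal state information is $C=\max_pI(p)$ \cite{Shannon}.

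Each strategy in use is a precoding table that the transmitter must store and a letter that the code must accommodate. Farmanbar and Khandani \cite[Theorem 1]{FK} proved that some optimal pmf uses at most
\begin{equation}
N=MQ-Q+1
\end{equation}
strategies. For a finite output alphabet $\mathcal Y$, the number $|\mathcal Y|$ also suffices \cite{Shannon,Gallager}. The minimum of the two, recorded for example by Kramer \cite{Kramer}, is the best general bound in the literature known to us. In the non-causal problem, Spivak and Permuter \cite{SP} recently showed that two strategies suffice for binary outputs.

These bounds do not say what happens with fewer strategies. Let $C_K$ be the maximum of $I(p)$ over pmfs with at most $K$ nonzero entries, and define
\begin{equation}
\Delta(M,Q,K)=\sup\Big(1-\frac{C_K}{C}\Big),
\end{equation}
where the supremum is over all state pmfs, output alphabets and channels with $C>0$. The theorem of \cite{FK} states that $\Delta(M,Q,N)=0$. We determine the order of the whole function: for all $M\ge2$, $Q\ge1$ and $1\le K\le N$,
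\begin{equation}\label{main}
\Delta(M,Q,K)\asymp\frac{\ln\big(1+M(\frac1K-\frac1N)\big)}{\ln M},
\end{equation}
with absolute implied constants. The theorem of \cite{FK} is the endpoint $K=N$, and it is an ingredient of our proof. Since the loss in (\ref{main}) is relative, the result remains informative for very noisy channels, where an estimate of $C-C_K$ in nats can exceed $C$.

Input selection has been studied for channels without state. Egger \emph{et al.} \cite{Egger} bound the loss in terms of $\chi^2$ distances between rows of the transition matrix. An entropy inequality of Bristiel and Caputo \cite[Theorem 1.1]{BC} implies that $K$ randomly chosen letters out of $n$ equiprobable ones keep, on average, at least a fraction $\ln K/\ln n$ of the mutual information. In our setting $n$ would be the number of strategies, which grows with $Q$. Capacity is also the radius of a smallest enclosing divergence ball, and the Euclidean counterpart of our question is the core-set problem of B\u{a}doiu and Clarkson \cite{BadCla}.

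Our upper bound uses random sparsification in the manner of Maurey \cite{Pisier}, with the sampling design of Rao, Hartley and Cochran \cite{RHC}. The main new step is a moment inequality for optimal pmfs (Lemma \ref{moment}). We prove it with a Poisson selection rule of the type used by Li and El Gamal \cite{LEG} and by Li and Anantharam \cite{LA}. For the lower bound, we build the linearity test of Blum, Luby and Rubinfeld \cite{BLR} into a channel.

Section \ref{upper} contains the upper bound, and section \ref{large} finds the sharp constant for large input alphabets and $K\le M$. In section \ref{lower}, we construct a channel that needs all $N$ strategies. Relation (\ref{main}) is established in section \ref{worst}. Section \ref{awgn} treats discrete interference, and section \ref{conclude} closes the paper.

\section{A Bound on the Loss Due to Reducing the Associated Channel Input Alphabet}\label{upper}
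We write sums over $y$. For a general output space they are integrals with respect to a measure dominating the $MQ$ laws $W(\cdot|x,s)$, and the arguments are unchanged. We assume $C>0$.

Two standard facts are needed \cite{Gallager}. If a pmf $p'$ has output distribution $q'$, and $q$ is a distribution for which the divergences are finite, then
\begin{equation}\label{golden}
I(p')=\sum_tp'(t)D(W_t\|q)-D(q'\|q).
\end{equation}
If $p$ is optimal and $q$ is its output distribution, then
\begin{equation}\label{kkt}
D(W_t\|q)\le C\quad\text{for every strategy }t,
\end{equation}
with equality when $p(t)>0$.

Fix such $p$ and $q$, and discard the outputs with $q(y)=0$. Let $p_s(x)$ be the probability that $T(s)=x$ when $T\sim p$. Then
\begin{equation}\label{qmarg}
q(y)=\sum_{s,x}r_sp_s(x)W(y|x,s).
\end{equation}
Put $f_t(y)=W_t(y)/q(y)$, and let $f$ be the random variable $f_t(y)$ when $(t,y)$ has the \emph{product} distribution $p\times q$. With $\phi(u)=u\ln u-u+1\ge0$, we have
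\[
\E f=1,\qquad \E\phi(f)=C.
\]
For $0\le\rho\le1$ and $u\ge0$, define
\begin{align}
g_\rho(u)&=u\ln(1-\rho+\rho u)-\rho(u-1)\nonumber\\
&=(u-1)^2\int_0^\rho k_\lambda(u)\,d\lambda,\label{integral}
\end{align}
where $k_\lambda(u)=(1-\lambda)/(1-\lambda+\lambda u)$. The second equality follows by differentiating in $\rho$. Note that $g_1=\phi$ and that $g_\rho$ is nondecreasing in $\rho$.

\subsection{Selecting $K$ Strategies}
Let $n\ge2$ and $1\le K\le n$. Divide $n$ objects uniformly at random into $K$ groups whose sizes $n_1,\ldots,n_K$ differ by at most one. Two given objects fall in the same group with probability
\[
\rho(n,K)=\frac{\sum_jn_j(n_j-1)}{n(n-1)}.
\]
We have $n_j-1\le(n-1)/K$ and $\sum_j(n_j-1)=n-K$. For $K<n$ we also have $n_j\le2(n-1)/K$. Hence
\begin{equation}\label{rhobound}
\rho(n,K)\le\min\Big\{\frac1K,\ 2\Big(\frac1K-\frac1n\Big)\Big\}.
\end{equation}

\begin{lemma}\label{sample}
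If $p$ has at most $n$ nonzero entries and $\rho=\rho(n,K)$, then $C-C_K\le\E g_\rho(f)$.
\end{lemma}
\begin{IEEEproof}
Pad the support of $p$ with entries of probability zero until it has $n$ entries, and divide them into groups as above. From each group $G$ with $p(G)>0$, independently choose a representative $t$ with probability $p(t)/p(G)$, and give it the mass $p(G)$. The resulting pmf $\hat p$ uses at most $K$ strategies. If $\hat q$ is its output distribution, (\ref{golden}) and (\ref{kkt}) give $I(\hat p)=C-D(\hat q\|q)$.

Fix $y$ and let $F=\hat q(y)/q(y)=\sum_t\hat p(t)f_t$. Given the groups, $\hat p(t)$ equals $p(G)$ with probability $p(t)/p(G)$ and is zero otherwise. Therefore
\[
\E[F\ln F]=\sum_tp(t)f_t\,\E\ln F_t,
\]
where $F_t$ is the value of $F$ when the groups are still uniformly random but $t$ is forced to represent its group. Each $t'\ne t$ shares a group with $t$ with probability $\rho$, and a group $G$ not containing $t$ contributes $\sum_{t'\in G}p(t')f_{t'}$ on average. Thus
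\[
\E F_t=\sum_{t'}p(t')\big(\rho f_t+(1-\rho)f_{t'}\big)=1-\rho+\rho f_t.
\]
Apply Jensen's inequality to the logarithm and average over $y\sim q$. We get
\[
\E D(\hat q\|q)\le\E[f\ln(1-\rho+\rho f)]=\E g_\rho(f),
\]
and some realization of $\hat p$ does at least as well as the average.
\end{IEEEproof}

\subsection{A Moment Inequality for Optimal Distributions}
To compare $\E g_\rho(f)$ with $C$, we must show that little of the capacity comes from values of $f$ much larger than $M$. The reason is that the parts of many strategies responsible for such values can be spliced into one new strategy, which must obey (\ref{kkt}) as well.

\begin{lemma}\label{moment}
For every optimal pmf $p$,
\[
\E[(f-1)\phi(f)]\le3MC.
\]
\end{lemma}
\begin{IEEEproof}
Let $\tau_1<\tau_2<\cdots$ be a Poisson process of rate one, and let $T_1,T_2,\ldots$ be i.i.d. with pmf $p$, independent of it. At state $s$, give the index $j$ the score $\tau_jp_s(T_j(s))$. For each $x$ with $p_s(x)>0$, the scores of the indices with $T_j(s)=x$ form a Poisson process of rate one, and these processes are independent. So all the scores at $s$ form a Poisson process of some rate $M_s\le M$. Let $j(s)$ be the almost surely unique index of smallest score, and define the random strategy
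\[
\sigma(s)=T_{j(s)}(s).
\]

Fix $y$. Then $f_\sigma(y)=\sum_jV_j$, where
\[
V_j=\sum_{s:\,j(s)=j}\frac{r_sW(y|T_j(s),s)}{q(y)}.
\]
The function $\phi_+(u)=\phi(\max\{u,1\})$ is convex, nondecreasing and zero at the origin, so it is superadditive. Hence $\phi(f_\sigma)\ge\sum_j\phi_+(V_j)$. The Mecke equation \cite[Theorem 4.1]{LP} expresses the mean of a sum over the points of a Poisson process as an integral, against the intensity, over one point added to the process. It gives
\begin{equation}\label{mecke}
\E\phi(f_\sigma)\ge\sum_tp(t)\int_0^\infty\E\phi_+(V_{t,\tau})\,d\tau,
\end{equation}
where $V_{t,\tau}$ is the value of $V_j$ for the added point $(t,\tau)$.

Fix $t$ with $p(t)>0$ and $f_t>1$, and put $v_s=r_sW(y|t(s),s)/q(y)$. Then $\sum_sv_s=f_t$, and $\sum_sv_sp_s(t(s))\le1$ by (\ref{qmarg}). The added point has the smallest score at $s$ with probability $\exp(-M_s\tau p_s(t(s)))$. By convexity of the exponential,
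\[
\E V_{t,\tau}\ge\sum_sv_se^{-M\tau p_s(t(s))}\ge f_te^{-M\tau/f_t}.
\]
By Jensen's inequality and the substitution $v=f_te^{-M\tau/f_t}$, the integral in (\ref{mecke}) is at least
\begin{align*}
\frac{f_t}{M}\int_1^{f_t}\frac{\phi(v)}{v}\,dv&\ge\frac1M\int_1^{f_t}\phi(v)\,dv\\
&\ge\frac{(f_t-1)\phi(f_t)}{3M}.
\end{align*}
The last step uses the fact, visible in (\ref{integral}), that $\phi(v)/(v-1)^2$ is decreasing. The final bound holds trivially when $f_t\le1$. Averaging (\ref{mecke}) over $y\sim q$ and applying (\ref{kkt}) to $\sigma$, we obtain
\[
C\ge\E D(W_\sigma\|q)\ge\frac{\E[(f-1)\phi(f)]}{3M}.
\]
\end{IEEEproof}

It is convenient to restate the lemma in terms of the probability distribution $\nu(t,y)=p(t)q(y)\phi(f_t(y))/C$. It reads
\begin{equation}\label{tilted}
\E_\nu f\le3M+1.
\end{equation}

\subsection{The Relative Loss}
\begin{theorem}\label{thupper}
Suppose that the capacity is achieved with at most $n$ strategies; one may always take $n=N$. Let $1\le K\le n$ and $\rho=\rho(n,K)$. Then
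\begin{equation}\label{upperbound}
1-\frac{C_K}{C}\le\frac{g_\rho(3M+1)}{\phi(3M+1)}\le\frac{\ln(1+3M\rho)}{\ln M}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The choice $n=N$ is justified by \cite[Theorem 1]{FK}. Its proof does not depend on the output alphabet: once the marginals $p_s$ are fixed, $I(p)$ is linear in $p$, and the marginals impose $N$ independent linear equations.

Let $m=3M+1$ and $\zeta=\lambda/(1-\lambda)$, so that $k_\lambda(u)=1/(1+\zeta u)$. We use twice the fact that a weighted harmonic mean of positive affine functions is concave. First,
\[
\kappa(u)=\Big(\int_0^1k_\lambda(u)\,d\lambda\Big)^{-1}=\frac{(u-1)^2}{\phi(u)}
\]
is concave and nondecreasing in $u$. For $0\le\lambda<1$, define
\[
A(\lambda)=\frac{\E[(f-1)^2k_\lambda(f)]}{C},\qquad B(\lambda)=\kappa(m)k_\lambda(m).
\]
Both functions have integral one over $[0,1)$. By (\ref{tilted}),
\[
A(0)=\E_\nu\kappa(f)\le\kappa(m)=B(0).
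\]
Second, $1/A$ is concave in $\zeta$, while $1/B$ is affine in $\zeta$. So the set on which $A\le B$ is an interval containing zero, and $A>B$ to its right. Since the total integrals agree, $\int_0^\rho A\le\int_0^\rho B$. By (\ref{integral}), this says that
\[
\frac{\E g_\rho(f)}{C}\le\frac{g_\rho(m)}{\phi(m)},
\]
and Lemma \ref{sample} gives the first inequality in (\ref{upperbound}). The second follows from $g_\rho(m)\le m\ln(1+3M\rho)$ and $\phi(m)\ge m\ln(m/e)\ge m\ln M$.
\end{IEEEproof}

The two estimates in (\ref{rhobound}) serve different purposes. The second makes the bound vanish at $K=n$. The first removes the dependence on the number of states.

\begin{corollary}\label{coreps}
For $0<\epsilon<1$, every integer $K\ge3M/(M^\epsilon-1)$ satisfies $C_K\ge(1-\epsilon)C$.
\end{corollary}

\section{Large Input Alphabets}\label{large}
The noiseless channel $Y=X$, which ignores its state, has $C=\ln M$ and $C_K=\ln K$ for $K\le M$. We show that for large $M$ no state-dependent channel is appreciably worse.

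\begin{theorem}\label{thlarge}
As $M\to\infty$, uniformly in $Q\ge1$ and $2\le K\le M$,
\[
1-\Delta(M,Q,K)=(1+o(1))\frac{\ln K}{\ln M}.
\]
\end{theorem}
\begin{IEEEproof}
The noiseless channel shows that the left side is at most $\ln K/\ln M$. In the other direction, Theorem \ref{thupper} with $\rho\le1/K$ gives
\[
\frac{C_K}{C}\ge\frac{\ln(K/4)}{\ln M},\qquad K\le M.
\]
This suffices for large $K$, so it remains to treat each fixed $K\ge2$. All the $o(1)$ terms below depend only on $M$ and $K$. We may assume that $C_K/C\le\ln K/\ln M$.

Let $R=\sqrt{\ln M}>1$. For $u<R$, (\ref{integral}) gives
\[
\phi(u)-g_{1/2}(u)\ge\frac{(u-1)^2}{8R}\ge\frac{\phi(u)}{8R}.
\]
Lemma \ref{sample} with $\rho\le1/2$ therefore yields $C_K/C\ge\nu(f<R)/(8R)$, so that $\nu(f<R)\le8\ln K/R=o(1)$. By (\ref{tilted}) and Markov's inequality, $\nu(f>M\ln M)=o(1)$ as well. Between these two thresholds $\phi(f)\le f\ln(M\ln M)$. Hence
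\begin{equation}\label{tail}
\E[f\,\one\{f\ge R\}]\ge(1-o(1))\frac{C}{\ln M}.
\end{equation}

Now draw $T_1,\ldots,T_K$ independently from $p$, and let $\hat p$ be their empirical pmf. For fixed $y$, the variables $u_i=f_{T_i}(y)$ are independent with mean one. Let $\bar u$ be their average. Then $I(\hat p)$ is the mean over $y\sim q$ of
\[
\frac1K\sum_iu_i\ln\frac{u_i}{\bar u}=\bar u\Big[\ln K-H\Big(\frac{u_1}{K\bar u},\ldots,\frac{u_K}{K\bar u}\Big)\Big],
\]
which is nonnegative. The $K$ events
\[
\Big\{u_i\ge R,\ \sum_{j\ne i}u_j\le\sqrt R\Big\},\qquad i=1,\ldots,K,
\]
are disjoint. On the $i$th event, the entropy above is $o(1)$ and $\bar u\ge u_i/K$. The second condition in the event is independent of $u_i$ and has probability at least $1-K/\sqrt R$. Summing over $i$ and averaging over $y$, we find
\[
C_K\ge\E I(\hat p)\ge(1-o(1))\ln K\cdot\E[f\,\one\{f\ge R\}].
\]
Together with (\ref{tail}), this proves the theorem.
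\end{IEEEproof}

For example, two strategies achieve $(1-o(1))C/\log_2M$ as $M\to\infty$, whatever the number of states.

\section{A Channel That Needs All $N$ Strategies}\label{lower}
We will choose a family of $N$ strategies, called \emph{codewords}, and a pmf $p$ on them whose marginals cannot be reproduced without using every codeword. We then design a channel that penalizes both a departure from the family and a departure from the marginals. Throughout this section $L=M-1$ and $\mathcal X=\{0,1,\ldots,L\}$.

\subsection{The Codewords}
Write $Q=n_1+\cdots+n_B$, where $n_1>\cdots>n_B$ are powers of two, $n_i=2^{k_i}$. Then $n_i\le2^{1-i}Q$. Label the states as $(i,u)$ with $1\le i\le B$ and $u\in\mathbb F_2^{k_i}$. We call $i$ the \emph{block} of the state, and $(i,0)$ the \emph{head} of the block.

The codewords are the all-zero strategy $t_0$ and the strategies
\[
t_{x,i,a}(j,u)=\begin{cases}x,&j=i\text{ and }\langle a,u\rangle=0,\\0,&\text{otherwise},\end{cases}
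\]
where $1\le x\le L$, $1\le i\le B$ and $a\in\mathbb F_2^{k_i}$. There are $LQ+1=N$ of them. Let
\[
w_i=\frac1{2i^2},\qquad p(t_{x,i,a})=\frac{w_i}{Ln_i}.
\]
Since $\sum_iw_i<5/6$, we can assign the remaining mass to $t_0$. Under $p$, the input is nonzero with probability $w_i$ at the head of block $i$, and with probability $w_i/2$ at the other states of the block. The nonzero symbols are equally likely. Because $w_i\ge2^{-i}/3$,
\begin{equation}\label{weights}
\frac{2^{-i}w_i}{n_i^2}\ge\frac1{12Q^2}.
\end{equation}

Give the state $(i,u)$ the weight $\alpha_{(i,u)}=2^{-i}\pi_i(u)$, where $\pi_i$ is the pmf $\pi_i(u)=\frac12\one\{u=0\}+\frac1{2n_i}$. Define
\[
d(t,t')=\sum_s\alpha_s\one\{t(s)\ne t'(s)\}.
\]
For an arbitrary strategy $t$, put $h_i=t(i,0)$, and regard $\beta_i(u)=\one\{t(i,u)=0\}$ as an element of $\mathbb F_2$. With $u,v$ independent and uniform on $\mathbb F_2^{k_i}$, let
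\begin{align*}
P_i^{(1)}&=\sum_{j<i}\one\{h_j\ne0,\ h_i\ne0\},\\
P_i^{(2)}&=\Pr\big[t(i,u)\notin\{0,h_i\}\big],\\
P_i^{(3)}&=\one\{h_i\ne0\}\Pr\big[\beta_i(u)+\beta_i(v)\ne\beta_i(u+v)\big].
\end{align*}
The \emph{penalty} of $t$ is
\[
\pen(t)=\sum_i2^{-i}\big(P_i^{(1)}+P_i^{(2)}+P_i^{(3)}\big).
\]
It vanishes on the codewords.

\begin{lemma}\label{decode}
Every strategy $t$ has a codeword $\hat t$ with $d(t,\hat t)\le\pen(t)$.
\end{lemma}
\begin{IEEEproof}
If $h_i=0$ for all $i$, take $\hat t=t_0$. Otherwise let $i$ be the first block with $h_i\ne0$. We use the Fourier analysis of the linearity test \cite{BCHKS}. If $c_a$ are the Fourier coefficients of $(-1)^{\beta_i}$, then
\[
1-2P_i^{(3)}=\sum_ac_a^3\le\max_ac_a.
\]
So some $a$ satisfies $\Pr[\beta_i(u)\ne\langle a,u\rangle]\le P_i^{(3)}$. Take $\hat t=t_{h_i,i,a}$.

In either case, a block $j$ with $h_j=0$ contributes at most $2^{-j}P_j^{(2)}$ to $d(t,\hat t)$. A block $j>i$ with $h_j\ne0$ contributes at most $2^{-j}\le2^{-j}P_j^{(1)}$. In block $i$ the heads agree, and a disagreement at $u$ requires $t(i,u)\notin\{0,h_i\}$ or $\beta_i(u)\ne\langle a,u\rangle$. So this block contributes at most $2^{-i}(P_i^{(2)}+P_i^{(3)})$.
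\end{IEEEproof}

\subsection{Realizing the Penalty by a Channel}
The next lemma turns any function of a few bits into a divergence, provided one further bit is unbiased.

\begin{lemma}\label{gadget}
There is an absolute constant $\gamma>0$ with the following property. For every $\mu=(\mu_0,\ldots,\mu_4)\in\{\frac12\}\times[0,1]^4$ and every $\psi:\{0,1\}^5\to[-1,1]$, there is a finitely supported pmf $\eta$ of mean zero on $[-\frac15,\frac15]^5$ such that
\[
\sum_z\eta(z)\phi\big(1+\langle z,b-\mu\rangle\big)-\gamma\psi(b)
\]
does not depend on $b\in\{0,1\}^5$.
\end{lemma}
\begin{IEEEproof}
Fix $\mu$. As $\eta$ varies, the sums above form a convex set $\mathcal K_\mu$ in the space of functions of $b$ modulo constants, and $0\in\mathcal K_\mu$. We claim that $0$ is an interior point.

Otherwise, there is a nonzero $\xi:\{0,1\}^5\to\mathbb R$ with $\sum_b\xi(b)=0$ such that
\[
\Phi(z)=\sum_b\xi(b)\phi\big(1+\langle z,b-\mu\rangle\big)
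\]
has nonnegative mean under every $\eta$. The mean-zero pmf on $z$ and $-\epsilon z$ gives $\epsilon\Phi(z)+\Phi(-\epsilon z)\ge0$. Since $\Phi(-\epsilon z)=O(\epsilon^2)$, we conclude that $\Phi\ge0$ on the whole cube. For $J\subseteq\{0,\ldots,4\}$, put
\[
\xi_J=\sum_b\xi(b)\prod_{i\in J}(b_i-\mu_i).
\]

Along the axis $z=(\theta,0,0,0,0)$, we have $\Phi=\xi_{\{0\}}[\phi(1+\theta/2)-\phi(1-\theta/2)]$. This is odd in $\theta$ and nonnegative, so it is zero. Hence $\Phi$ is minimized at each such point with $|\theta|<1/5$, and its partial derivatives vanish there:
\[
\sum_b\xi(b)(b_i-\mu_i)\ln\big(1+\theta(b_0-\tfrac12)\big)=0.
\]
Adding the equations for $\theta$ and $-\theta$ gives $\xi_{\{i\}}\ln(1-\theta^2/4)=0$. Thus $\xi_J=0$ whenever $|J|\le1$.

The products $\prod_{i\in J}(b_i-\mu_i)$ form a basis of the functions of $b$, so some $\xi_J$ is nonzero. Let $k\ge2$ be the smallest size of such a $J$. Then $\xi$ is orthogonal to every function of fewer than $k$ coordinates. From $\phi(1+x)=\sum_{l\ge2}(-x)^l/(l(l-1))$ we get
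\[
\Phi(z)=(-1)^k(k-2)!\sum_{|J|=k}\xi_J\prod_{i\in J}z_i+O(\|z\|^{k+1}).
\]
This is negative for a small $z$ with suitable signs, supported on one set $J$ of size $k$ with $\xi_J\ne0$. The contradiction proves the claim.

Consequently, finitely many pmfs $\eta$ give points of $\mathcal K_\mu$ whose convex hull contains a ball about $0$. These points vary continuously with $\mu$, so a ball of half the radius lies in $\mathcal K_{\mu'}$ for all $\mu'$ near $\mu$. By compactness, one ball lies in every $\mathcal K_\mu$.
\end{IEEEproof}

We assemble the channel from finitely many \emph{components}. Component $\ell$ has a weight $\omega_\ell>0$, a state pmf $r^{(\ell)}$ on $\mathcal S$, and a law $W^{(\ell)}$ with finite output alphabet. With $\Omega=\sum_\ell\omega_\ell$, set
\[
r_s=\sum_\ell\frac{\omega_\ell r_s^{(\ell)}}{\Omega},\quad W(\ell,y|x,s)=\frac{\omega_\ell r_s^{(\ell)}W^{(\ell)}(y|x,s)}{\Omega r_s}.
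\]
The associated channel is then $W_t(\ell,y)=(\omega_\ell/\Omega)W_t^{(\ell)}(y)$. In words, a component is picked at random and its index is shown to the receiver. Let $q^{(\ell)}$ be the output distribution of component $\ell$ under $p$, and let $D_\ell(t)=D(W_t^{(\ell)}\|q^{(\ell)})$. We call $\one\{t(s)\ne0\}$ the \emph{bit} of $t$ at $s$. Two kinds of component are used.

\emph{Bit tests.} Take any states $s_1,\ldots,s_4$, repetitions allowed, and let $s_0=(1,0)$. Let $\mu_i$ be the mean under $p$ of the bit at $s_i$, so that $\mu_0=w_1=1/2$. Let $\eta$ be a pmf from Lemma \ref{gadget}. The component draws $i$ uniformly from $\{0,\ldots,4\}$, sets the state to $s_i$, and on input $x$ outputs $z$ with probability
\[
\eta(z)\big[1+5z_i(\one\{x\ne0\}-\mu_i)\big].
\]
This is a pmf because $|z_i|\le1/5$ and $\eta$ has mean zero. A strategy with bits $b$ at these five states produces the output pmf $\eta(z)(1+\langle z,b-\mu\rangle)$. Hence $q^{(\ell)}=\eta$, and $D_\ell(t)$ is the sum in Lemma \ref{gadget}, which lies in $[0,1]$. It follows that any function of the bits at four or fewer states, of absolute value at most $\Lambda$, equals $\omega_\ell D_\ell(t)$ up to an additive constant, for a bit test of weight $\omega_\ell=\Lambda/\gamma$. We say that the test \emph{realizes} the function.

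\emph{Noiseless components.} Take states $s,s'$ in the same block $i$, possibly equal. The state is $s$ or $s'$ with equal probabilities, and the output equals the input. Let $b,b'$ be the bits of $t$ at $s,s'$, let $\bar b$ be their average, and let $\bar\mu\in[w_i/2,w_i]$ be the mean of $\bar b$ under $p$. Then
\[
D_\ell(t)=\bar b\ln\frac L{\bar\mu}+(1-\bar b)\ln\frac1{1-\bar\mu}-\one\{t(s)\ne t(s')\}\ln2.
\]
The event $t(s)\ne t(s')$ is the disjoint union of the events $t(s')\notin\{0,t(s)\}$ and $(b,b')=(1,0)$. Therefore
\begin{equation}\label{pair}
D_\ell(t)=\psi_\ell(b,b')-\one\{t(s')\notin\{0,t(s)\}\}\ln2
\end{equation}
for a function $\psi_\ell$. Both $D_\ell$ and $|\psi_\ell|$ are at most $\Lambda_i=\ln(4Li^2)$.

The channel consists of the following components.
\begin{enumerate}
\item For each state $s$, the noiseless component with $s'=s$, of weight $\alpha_s$.
\item For each $(i,u)$, the noiseless component with $s=(i,0)$ and $s'=(i,u)$, of weight $2^{-i}/(n_i\ln2)$.
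\item For each component $\ell$ in items 1 and 2, a bit test realizing $-\omega_\ell\psi_\ell$. Its weight is $\omega_\ell\Lambda_i/\gamma$, where $i$ is the block concerned.
\item For each $j<i$, a bit test of weight $2^{-i}/\gamma$ realizing $-2^{-i}\one\{h_j\ne0,h_i\ne0\}$.
\item For each $i,u,v$, a bit test of weight $2^{-i}/(n_i^2\gamma)$ realizing $-2^{-i}n_i^{-2}$ times the indicator that $h_i\ne0$ and $\beta_i(u)+\beta_i(v)\ne\beta_i(u+v)$.
\end{enumerate}
By (\ref{pair}), items 1--3 account for the terms $P_i^{(2)}$ of the penalty. Items 4 and 5 account for $P_i^{(1)}$ and $P_i^{(3)}$. So there is a constant $\Gamma$ such that, for every strategy $t$,
\begin{equation}\label{realize}
\sum_\ell\omega_\ell D_\ell(t)=\Gamma-\pen(t).
\end{equation}
Evaluating at $t_0$ shows that $\Gamma>0$ and that
\begin{equation}\label{gamma}
\Gamma\le\sum_{i\ge1}2^{-i}\Big[3\Lambda_i\Big(1+\frac1\gamma\Big)+\frac i\gamma\Big]\le c_0\ln M
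\end{equation}
for an absolute constant $c_0$.

\subsection{The Loss of the Constructed Channel}
\begin{theorem}\label{thlower}
There is an absolute constant $c>0$ such that, for every $M\ge2$ and $Q\ge1$, the channel above satisfies
\[
1-\frac{C_K}{C}\ge c\,\frac{M(N-K)}{N^2\ln M},\qquad1\le K\le N.
\]
In particular, its capacity cannot be achieved with fewer than $MQ-Q+1$ strategies.
\end{theorem}
\begin{IEEEproof}
Let $p'$ be a pmf on strategies, with marginals $p'_s$. Apply (\ref{golden}) to each component and use (\ref{realize}). Keeping only the output divergences of the components in item 1, we get
\[
\Omega I(p')\le\Gamma-\E_{p'}\pen-\sum_s\alpha_sD(p'_s\|p_s).
\]
Also $\Omega I(p)=\Gamma$, so $C=\Gamma/\Omega$.

Suppose that $p'$ uses at most $K$ strategies, and let $\hat p$ be its image under the map $t\mapsto\hat t$ of Lemma \ref{decode}. Then $\hat p$ uses at most $K$ codewords. The squared Hellinger distance $\mathsf h(P,P')=\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$ is at most $D(P\|P')$ and at most $\|P-P'\|_1$. By the triangle inequality for $\sqrt{\mathsf h}$,
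\begin{align}
\mathcal H&:=\sum_s\alpha_s\mathsf h(\hat p_s,p_s)\nonumber\\
&\le4\,\E_{p'}d(t,\hat t)+2\sum_s\alpha_sD(p'_s\|p_s)\nonumber\\
&\le4\Gamma\big(1-I(p')/C\big).\label{hell}
\end{align}
We now show that each unused codeword increases $\mathcal H$.

Fix a symbol $x\ne0$ and a block $i$, and write $n=n_i$. Let $v_a=\hat p(t_{x,i,a})/p(t_{x,i,a})$, and let $j_{x,i}$ be the number of $a$ with $v_a=0$. Put
\[
m_u=\frac1n\sum_{a:\,\langle a,u\rangle=0}v_a,
\]
and let $m_u^*\le1$ be the same expression with every $v_a$ equal to one. The probabilities of $x$ at the state $(i,u)$ under $\hat p$ and $p$ are $w_im_u/L$ and $w_im_u^*/L$. So the pair $(x,i)$ contributes $2^{-i}w_iX/L$ to $\mathcal H$, where
\[
X=\sum_u\pi_i(u)\big(\sqrt{m_u}-\sqrt{m_u^*}\big)^2.
\]
With $\delta_u=m_u-m_u^*$, we have
\[
2\delta_u-\delta_0=\frac1n\sum_a(-1)^{\langle a,u\rangle}(v_a-1).
\]
Parseval's identity and $(2\delta_u-\delta_0)^2\le5(\delta_u^2+\delta_0^2)$ give
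\[
\frac{j_{x,i}}{n^2}\le\frac1n\sum_u(2\delta_u-\delta_0)^2\le10\sum_u\pi_i(u)\delta_u^2.
\]
If every $m_u\le4$, then $\delta_u^2\le9(\sqrt{m_u}-\sqrt{m_u^*})^2$, and so $X\ge j_{x,i}/(90n^2)$. If some $m_u>4$, that term alone gives $X\ge1/(2n)$, and the same bound holds because $j_{x,i}\le n$. Summing over $(x,i)$ and using (\ref{weights}),
\begin{equation}\label{nonzero}
\mathcal H\ge\frac{1}{1080LQ^2}\sum_{x,i}j_{x,i}.
\end{equation}

Suppose next that $\hat p(t_0)=0$. Since $\sum_iw_i<5/6$, the codewords of some block $i$ have total mass at least $6w_i/5$ under $\hat p$. This mass is the probability of a nonzero input at the head $(i,0)$. Merging the nonzero symbols does not increase $\mathsf h$, so at that state $\mathsf h\ge(\sqrt{6/5}-1)^2w_i\ge w_i/110$. As $\alpha_{(i,0)}\ge2^{-i-1}$, (\ref{weights}) gives
\begin{equation}\label{zero}
\mathcal H\ge\frac1{2640Q^2}.
\end{equation}

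At least $N-K$ codewords are unused, so (\ref{nonzero}) and (\ref{zero}) imply $N-K\le3720LQ^2\mathcal H$. Finally, $LQ^2\le N^2/L\le2N^2/M$, and the theorem follows from (\ref{gamma}) and (\ref{hell}).
\end{IEEEproof}

\section{The Worst-Case Loss}\label{worst}
Combining the two directions gives our main result.

\begin{theorem}\label{thmain}
There is an absolute constant $c_1>0$ such that, for all $M\ge2$, $Q\ge1$ and $1\le K\le N$, with $\theta=1/K-1/N$,
\[
c_1\frac{\ln(1+M\theta)}{\ln M}\le\Delta(M,Q,K)\le\frac{\ln(1+6M\theta)}{\ln M}.
\]
The right side is at most $6\ln(1+M\theta)/\ln M$.
\end{theorem}
\begin{IEEEproof}
The upper bound follows from Theorem \ref{thupper} and (\ref{rhobound}), and the last assertion follows from concavity of the logarithm. For the lower bound there are three cases.

\textit{Case 1}: $K\le M/2$. The noiseless channel gives $\Delta\ge\ln(M/K)/\ln M$, and $\ln(M/K)\ge\frac12\ln(1+M/K)\ge\frac12\ln(1+M\theta)$.

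\textit{Case 2}: $K\ge N/4$. Here $\ln(1+M\theta)\le M\theta\le4M(N-K)/N^2$, and Theorem \ref{thlower} applies.

\textit{Case 3}: $M/2<K<N/4$. Let $Q'=\lceil2K/(M-1)\rceil$ and $N'=(M-1)Q'+1$. Then
\[
2K<N'\le2K+M-1<4K<N,
\]
so $Q'<Q$. Take the channel of Theorem \ref{thlower} with $Q'$ states, and add $Q-Q'$ states of probability zero. Its relative loss is at least $cM/(16K\ln M)$, and $M/K\ge\ln(1+M\theta)$.
\end{IEEEproof}

The theorem also determines how many strategies a prescribed accuracy requires.

\begin{corollary}\label{cornumber}
Let $0<\epsilon<\min\{1,1/\ln M\}$. The smallest $K$ for which $C_K\ge(1-\epsilon)C$ on every channel with $M$ inputs and $Q$ states is, within absolute constant factors,
\[
\min\Big\{MQ,\ \frac{M}{\epsilon\ln M}\Big\}.
\]
\end{corollary}
\begin{IEEEproof}
We have $MQ/2\le N\le MQ$. Sufficiency follows from $C_N=C$, Corollary \ref{coreps} and $M^\epsilon-1\ge\epsilon\ln M$. Conversely, if $K\le N/2$ suffices, then $\theta\ge1/(2K)$. Theorem \ref{thmain} then gives $M/(2K)\le e^{\epsilon\ln M/c_1}-1\le e^{1/c_1}\epsilon\ln M$.
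\end{IEEEproof}

\section{Precoding for Discrete Interference}\label{awgn}
The channel that motivated \cite{FK} is $Y=X+S+Z$, where $X$ lies in a fixed $M$-point constellation, $S$ is i.i.d. interference with $Q$ levels known causally to the transmitter, and $Z$ is Gaussian noise. A precoder with $K$ strategies is a $K\times Q$ table of constellation points. The encoder selects a row, and the current interference selects a column.

The bound of \cite{FK} calls for up to $MQ-Q+1$ rows. By Corollary \ref{coreps}, $\lceil3M/(M^\epsilon-1)\rceil$ rows achieve a fraction $1-\epsilon$ of the capacity, for every constellation, every finite interference distribution and every noise power. The guarantee does not weaken as the signal-to-noise ratio tends to zero or as the interference is resolved into more levels. Given an optimal pmf, the sampling procedure of Lemma \ref{sample} produces a table that meets the guarantee on average. The channel of section \ref{lower} is not of this additive form, so we do not claim that this many rows are necessary for Gaussian noise.

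\section{Conclusion}\label{conclude}
For channels with $M$ inputs, $Q$ causally known i.i.d. states and no input cost, we found the worst-case relative loss of precoding with $K$ strategies, within absolute constant factors and for all $M$, $Q$ and $K$. For a fixed relative accuracy, the number of strategies needed is bounded independently of $Q$. For exact capacity, the number $MQ-Q+1$ is necessary for every $M$ and $Q$ when the output alphabet is unrestricted. For $2\le K\le M$ and $M\to\infty$, the guaranteed fraction of the capacity is asymptotic to $\ln K/\ln M$.

We have not determined the sharp constant when $K$ is much larger than $M$. Theorem \ref{thupper} applies with $n=\min\{N,|\mathcal Y|\}$, but whether the resulting dependence on the output alphabet is optimal remains open.

\end{document}
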